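# The Sharp Bootstrap Sample Size for JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract.** JOBS, due to Liu, Chin and Tran, estimates an $s$-sparse vector in $\mathbb R^n$ from $K$ bootstrap samples, each holding $L$ of the $m$ available measurements. It couples the $K$ fits by an $\ell_{1,2}$ penalty and averages them. Its known error bound assumes that every sample has the restricted isometry property, which forces $L\gtrsim s\ln(n/s)$ for every $K$. We prove an error bound under a weaker, averaged condition and determine how small $L$ can be. For Gaussian measurements with $s,n/s,K\to\infty$, $\ln K=o(s)$ and $m\gg s\ln(n/s)$, the threshold is
$$L^\star=s+\max\Big\{s,\ \frac{2s\ln(n/s)}{\ln K}\Big\}.$$
Above $(1+\epsilon)L^\star$, JOBS is stable and robust for all signals and noise vectors simultaneously. Below $(1-\epsilon)L^\star$, it misses some $s$-sparse signal even without noise. No sensing matrix improves the order of $L^\star$.

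## I. Introduction

Compressed sensing seeks a vector $x^\star\in\mathbb R^n$ with about $s$ significant entries from data $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. The standard noiseless decoder is Basis Pursuit,
$$\min\|x\|_1\quad\text{s.t.}\quad Ax=y.$$
It recovers every $s$-sparse vector if $A$ has a suitable Restricted Isometry Property (RIP). For a Gaussian matrix, order $s\ln(en/s)$ rows suffice [3], [4].

Ensemble methods work with $K$ bootstrap samples of $L$ rows each. Bagging [5] averages separate fits, and Bolasso [6] intersects their supports. Bagged sparse regression is analyzed under RIP in [2], and subsample ensembles are analyzed in proportional asymptotics in [7]. Liu, Chin and Tran [1] introduced JOBS (Joint-sparse Optimization from Bootstrap Samples), which computes the $K$ fits together under a row-sparsity penalty.

The main result of [1] (Theorems 12 and 13) bounds the $\ell_2$ error of JOBS using the Block RIP (BRIP) of [8]. The BRIP constant is the largest RIP constant among the samples. Accordingly, [1, Theorem 16] asks for order $s\ln(n/s)+\ln K$ distinct rows in *each* sample. Under that hypothesis one sample already suffices for recovery. A sharper BRIP constant cannot change this, because even the Block Null Space Property (BNSP) implies the null space property of every sample.

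Gains from joint sparsity are known in other models. Heckel and Bölcskei [9] use a recovery condition averaged over the sensing matrices, for a fixed support with independent random coefficients. Wang, Liang and Xing [10] save a factor $K$ in support recovery for a fixed signal and independent Gaussian designs. A threshold of about twice the sparsity appears for long blocks and a dense Gaussian matrix in [11]. These results are not uniform over signals, and they do not give thresholds for samples that reuse the same rows. As far as we know, all earlier guarantees for JOBS require $L\gtrsim s\ln(n/s)$.

Our contributions are as follows. *(i)* We characterize exact recovery by JOBS, and we prove an error bound for arbitrary matrices under a condition weaker than BRIP. *(ii)* For Gaussian matrices we prove a uniform error bound when $L$ is of order $s+s\ln(en/s)/\ln(2K)+\ln K$. The pool needs only order $s\ln(en/s)+\ln K$ rows, so the samples may overlap heavily. *(iii)* We find the sharp threshold $L^\star$, and we prove a lower bound of the same order for every matrix. *(iv)* We show that JOBS recovers a given signal from samples smaller, by a factor of order $\ln(n/s)$, than those Bagging needs.

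Section II describes the method and explains the threshold informally. Section III lists the tools we use. Section IV states the results, and Section V proves them. Two auxiliary proofs are in the Appendix.

## II. The Method: JOBS

For $V=(v_1,\dots,v_K)\in\mathbb R^{n\times K}$ and $U\subset[n]=\{1,\dots,n\}$, put
$$\bar v=\frac1K\sum_jv_j,\qquad r_i(V)=\Big(\frac1K\sum_jV_{ij}^2\Big)^{1/2},\qquad N_U(V)=\sum_{i\in U}r_i(V).$$
The sum of the Euclidean row norms is $\|V\|_{1,2}=\sqrt K\,N_{[n]}(V)$. We have $r_i(V)\ge|\bar v_i|$, with equality exactly when row $i$ is constant. A set in a subscript selects entries of a vector or columns of a matrix.

### A. JOBS

Let $\mathcal I_1,\dots,\mathcal I_K$ each consist of $L$ uniform draws from $[m]$. All draws are independent of one another and of $A$. Let $A_j$, $y_j$, $z_j$ contain the rows listed in $\mathcal I_j$, with repetitions. JOBS takes a solution $X^\sharp$ of
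$$\min\|X\|_{1,2}\quad\text{s.t.}\quad\frac1{KL}\sum_j\|y_j-A_jx_j\|_2^2\le\eta^2\tag{1}$$
and returns its column mean $x^J$.

This quadratic constraint is the one used in the proofs of [1]. The program displayed there sums unsquared norms. The two agree when $\eta=0$, and we return to the unsquared version at the end of Section V-C.

Write $X^\star=(x^\star,\dots,x^\star)$ and
$$\eta_z^2=\frac1{KL}\sum_j\|z_j\|_2^2,\qquad R(V)^2=\frac1{KL}\sum_j\|A_jv_j\|_2^2 .$$
Thus $X^\star$ is feasible when $\eta\ge\eta_z$.

We say that JOBS *recovers* $x^\star$ if, for $z=0$ and $\eta=0$, every solution has mean $x^\star$. Any $X\ne X^\star$ with mean $x^\star$ has a larger objective than $X^\star$. Hence recovery means that $X^\star$ is the unique solution.

### B. Intuitive Explanation of the Threshold

This subsection is heuristic and is not used in the proofs. Let $S$ be the support of $x^\star$. There are two ways to fail.

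First, one sample can cause failure. Adding a null vector $v$ to one column lowers $N_S$ by at most $\|v_S\|_1/K$ and raises $N_{S^c}$ by $\|v_{S^c}\|_1/\sqrt K$. It does harm only if $\|v_S\|_1\ge\sqrt K\|v_{S^c}\|_1$. For a given $S$, such a vector exists with probability roughly $K^{-(L-s)/2}$. There are roughly $(n/s)^s$ supports, which suggests the condition $L-s>2s\ln(n/s)/\ln K$.

Second, the samples can fail together. The least-squares dual certificate of a typical sample has squared entries of about $s/(L-s)$ outside $S$. Their average over the samples must be below one, which suggests $L>2s$.

## III. Preliminaries

A matrix is called *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

### A. Standard Gaussian Estimates

We use the following standard facts; see [4], [12] for the concentration bounds.

**(G1)** If $f$ is $a$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathbb P\{f(g)>\mathbb Ef(g)+a\sqrt{2t}\}\le e^{-t}$.

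**(G2)** For $0<\theta\le1$, $\mathbb P\{\chi_d^2\le\theta d\}\le(\theta e^{1-\theta})^{d/2}$.

**(G3)** Let $G$ be a Gaussian $d\times d'$ matrix with $d\ge d'$, and fix $w\neq0$. The least-norm solution of $G^\top u=w$ is linear in $w$, and $\|w\|_2^2/\|u\|_2^2\sim\chi^2_{d-d'+1}$.

**(G4)** The least singular value of this $G$ is at least $\sqrt d-2\sqrt{d'}$ with probability at least $1-e^{-d'/2}$.

### B. The Quotient Property

**Theorem 1** (Quotient property [13], [4, Ch. 11]). *There is an absolute constant $c_Q\geq 1$ with the following property. Let $B$ be a Gaussian $d\times n'$ matrix with $n'\ge2d$. With probability at least $1-e^{-d/c_Q}$, every $y\in\mathbb R^d$ equals $Bw$ for some $w$ with*
$$\|w\|_1\le c_Q\|y\|_2/\sqrt{\ln(en'/d)}.$$

### C. Multidimensional Noise Stability

Let $\gamma$ denote standard Gaussian measure.

**Theorem 2** (Neeman [14]). *Let $Y_1,\dots,Y_a$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb EY_iY_j^\top=m_{ij}I_d$ and all $m_{ij}\ge0$. If $E$ is measurable and $E'$ is a half-space with $\gamma(E')=\gamma(E)$, then*
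$$\mathbb P\{Y_i\in E\text{ for all }i\}\le\mathbb P\{Y_i\in E'\text{ for all }i\}.$$

## IV. Theoretical Results for JOBS

### A. The Null Space Condition

BNSP characterizes the recovery of all row-sparse matrices [1, Theorem 10]. JOBS only needs to recover those with equal columns, so less is required.

**Theorem 3** (Necessary and sufficient condition). *JOBS recovers every signal supported in $S$ if and only if every $V\ne0$ with $A_jv_j=0$ for all $j$ satisfies*
$$\|\bar v_S\|_1\le N_{S^c}(V),\tag{2}$$
*with strict inequality when all rows of $V$ indexed by $S$ are constant. In particular, it is necessary that*
$$\|v_S\|_1\le\sqrt K\,\|v_{S^c}\|_1\quad\text{for all }v\in\ker A_1.\tag{3}$$

### B. Averaged Certificates

Let $\mathcal F$ be a nonempty family of $s$-element subsets of $[n]$, and let $k\ge1$ be an integer. Call $T$ *admissible* if $T\supset S$ and $|T\setminus S|<k$ for some $S\in\mathcal F$.

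**Definition 4** (Averaged Certificate Property). The samples satisfy $\mathrm{ACP}(\mathcal F,k,\rho,\tau)$ if, for every admissible $T$ and every unit vector $w\in\mathbb R^T$, there are $u_1,\dots,u_K\in\mathbb R^L$ such that $A_{j,T}^\top u_j=w$ for all $j$ and
$$\frac LK\sum_j\|u_j\|_2^2\le\tau^2,\qquad\max_{T'\subset T^c,\ |T'|\le k}\ \frac1K\sum_j\|A_{j,T'}^\top u_j\|_2^2\le\frac{\rho^2k}s .$$

Dual certificates go back to Fuchs [15], and the idea of averaging over the matrices appears in [9]. Because of the averaging, each sample may be badly conditioned on some supports.

**Proposition 5** (BRIP implies ACP). *Suppose every $A_j/\sqrt L$ has RIP constant $\delta_{2s}\le\delta<\sqrt2-1$. Then ACP holds for the family of all supports, with $k=\lceil s/2\rceil$, $\rho=\sqrt2\delta/(1-\delta)<1$ and $\tau=(1-\delta)^{-1/2}$.*

### C. Noisy Recovery Performance

**Theorem 6** (Error bound for arbitrary matrices). *(i) Suppose $\mathrm{ACP}(\mathcal F,k,\rho,\tau)$ holds with $\rho<1$. For all $x^\star$, $z$, $\eta\ge\eta_z$ and $S\in\mathcal F$, every solution of (1) satisfies*
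$$\|x^J-x^\star\|_2\le\frac{2(1+\sqrt{s/k})}{1-\rho}\Big(\frac{\|x^\star_{S^c}\|_1}{\sqrt s}+\tau\eta\Big).$$
*(ii) For fixed $z\ne0$ and $t>0$,*
$$\mathbb P\big\{\eta_z>\|z\|_2/\sqrt m+t\big\}\le\exp\big(-2KLt^2/\|z\|_\infty^2\big).$$

With Proposition 5, this contains [1, Theorem 12] for program (1), up to the value of the constant. Treating $Ax^\star_{S^c}$ as part of the noise gives [1, Theorem 13]. In our normalization the exponent in [1] is $2KL(t/\|z\|_\infty)^4$, so part (ii) is stronger throughout the nontrivial range $t<\|z\|_\infty$.

Our main theorem gives an error bound far below the sample sizes at which BRIP can hold.

**Theorem 7** (Error bound for small bootstrap samples). *For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ with the following property. Let $A$ be Gaussian, fix $\mathcal F$ and $\mu\in(0,1/2]$, and put $H=s\ln(en/s)+\ln(K/\mu)$. Assume*
$$(2+\epsilon)s\le L\le m,\qquad L\ge C\ln(K/\mu),\qquad m\ge CH,\tag{4}$$
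$$KL\ge CH\,|\mathcal F|^{(2+\epsilon)/(L-s)}.\tag{5}$$
*With probability at least $1-\mu$, simultaneously for all $x^\star$, $z$ and $\eta\ge\eta_z$, every solution of (1) satisfies*
$$\|x^J-x^\star\|_2\le C\Big(\min_{S\in\mathcal F}\frac{\|x^\star_{S^c}\|_1}{\sqrt s}+\eta\Big).\tag{6}$$

In [1], each sample must have order $H$ rows. Here only the whole pool must. The constant in (6) does not deteriorate with $n$ or $K$, although individual samples may be very ill conditioned.

### D. Lower Bounds

**Theorem 8** (Arbitrary matrices). *Let $2\le s\le n$. For any $A$ and any samples, if JOBS recovers every $s$-sparse signal, then $L\ge s$ and*
$$L\ge\frac{\lfloor s/2\rfloor\ln(n/(2s))}{2\ln(1+2\sqrt K)}.$$

**Theorem 9** (Gaussian matrices). *There is an absolute $c>0$, and for each $\epsilon\in(0,1)$ a constant $C$, such that the following holds. Let $s\ge C$ and $n\ge Cs$. Fix the samples and let $A$ be Gaussian.*

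*(i) If $C\le K\le(n/s)^2$ and $L\le s+(2-\epsilon)s\ln(n/s)/\ln K$, then with probability at least $1-e^{-s/C}$ some $s$-sparse signal is not recovered.*

*(ii) If $L\le(2-\epsilon)s$, a given signal with exactly $s$ nonzero entries is recovered with probability at most $Ke^{-s/C}$.*

*(iii) If $\min\{m,KL\}\le cs\ln(n/s)$, then for such a signal $X^\star$ solves the noiseless program with probability at most $e^{-s/C}$.*

Theorem 8 with $K=1$ shows that any argument requiring recovery from each sample separately needs $L\gtrsim s\ln(n/s)$. This includes all arguments through BRIP or BNSP. Null space inequalities with a general constant were studied in [16], [17] for versions stronger than the usual one. Part (i) concerns the much weaker version (3).

### E. Sample Complexity for JOBS with Gaussian Sensing Matrices

**Theorem 10** (Sample complexity). *Let $A$ be Gaussian, let $L\le m$, and let $\mathcal F$ contain all $s$-element sets.*

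*(i) There is an absolute $C'$ such that, for every $K\ge1$ and $\mu\in(0,1/2]$, bound (6) holds with an absolute constant and probability at least $1-\mu$ whenever $m\ge C'H$ and*
$$L\ge C'\Big(s+\frac{s\ln(en/s)}{\ln(2K)}+\ln\frac K\mu\Big).$$

*(ii) Let $s$, $n/s$, $K$ and $m/(s\ln(n/s))$ tend to infinity, with $\ln K=o(s)$. Fix $\epsilon\in(0,1)$ and put $L^\star=s+\max\{s,2s\ln(n/s)/\ln K\}$. If $L\ge(1+\epsilon)L^\star$, then (6) holds for all $x^\star$, $z$ and $\eta\ge\eta_z$ with probability tending to one. If $L\le(1-\epsilon)L^\star$, then with probability tending to one some $s$-sparse signal is not recovered.*

For $K=(n/s)^a$ the threshold is $s\max\{2,1+2/a\}$, with no logarithmic factor. It decreases until $K=(n/s)^2$ and then stays at $2s$.

The theorem does not extend to all sub-Gaussian matrices. If $A$ has entries $\pm1$, sums of $s'=\lfloor s/2\rfloor$ columns of $A_1$ take at most $(s'+1)^L$ values. Two equal sums give a null vector violating (3). So $L\ge s'\ln(n/s')/\ln(s'+1)$ is necessary for every $K$. This exceeds $L^\star$ by an unbounded factor when $K\le(n/s)^2$ and $\ln s=o(\ln K)$.

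### F. Comparison with Bagging

For a given signal, take $|\mathcal F|=1$, so that (5) reads $KL\ge CH$. Subject to (4), JOBS then succeeds with $L=\lceil(2+\epsilon)s\rceil$ and $K$ of order $\ln(en/s)$.

Bagged Basis Pursuit averages vectors of $\ell_1$ norm at most $\|x^\star\|_1$. The average can equal $x^\star$ only if all these norms equal $\|x^\star\|_1$, that is, only if $x^\star$ is a minimizer for every sample. By Theorem 9(iii) applied to one sample, Bagging needs $L>cs\ln(n/s)$ however large $K$ is.

## V. Proofs of Main Theoretical Results

### A. Proof of Theorem 3: the null space condition

If $x^\star$ is supported in $S$, then
$$N_{[n]}(X^\star+V)\ge\sum_{i\in S}|x_i^\star+\bar v_i|+N_{S^c}(V)\ge\|x^\star\|_1-\|\bar v_S\|_1+N_{S^c}(V).$$
The first inequality is strict unless the rows of $V$ in $S$ are constant. This proves sufficiency.

If $x^\star$ has support exactly $S$ and sign vector $\omega$, then
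$$\frac d{dt}N_{[n]}(X^\star+tV)\Big|_{t=0+}=\langle\omega,\bar v\rangle+N_{S^c}(V).\tag{7}$$
When (2) fails, signs opposite to those of $\bar v_S$ make (7) negative. When (2) is an equality and the rows in $S$ are constant, take $x^\star=-\bar v_S$. Then $X^\star+V$ has the same objective as $X^\star$. This proves necessity. Taking $V=(v,0,\dots,0)$ gives (3). ∎

### B. Proof of Theorem 6: error bound for arbitrary matrices

(i) Let $V=X^\sharp-X^\star$, $r_i=r_i(V)$ and $N=N_{S^c}(V)$. Feasibility gives $R(V)\le2\eta$.

For $i\in S$ we have $r_i(X^\sharp)\ge|x_i^\star|-|\bar v_i|$. For $i\notin S$ we have $r_i(X^\sharp)\ge r_i-|x_i^\star|$. Since $N_{[n]}(X^\sharp)\le\|x^\star\|_1$,
$$N\le\|\bar v_S\|_1+2\|x^\star_{S^c}\|_1.\tag{8}$$

As in the RIP argument of [3], we enlarge $S$. Let $T$ consist of $S$ and the $k-1$ indices outside $S$ with the largest $r_i$, or all of them if there are fewer. Then $r_i\le N/k$ outside $T$, and
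$$\sum_{i\notin T}r_i\le N,\qquad\sum_{i\notin T}r_i^2\le N^2/k.\tag{9}$$

Choose a unit $w$ with $\langle w,\bar v_T\rangle=\|\bar v_T\|_2$, and take $u_j$ from Definition 4. Put $c_i=(K^{-1}\sum_j(A_j^\top u_j)_i^2)^{1/2}$. By Cauchy–Schwarz,
$$\|\bar v_T\|_2=\frac1K\sum_j\langle u_j,A_jv_j\rangle-\sum_{i\notin T}\frac1K\sum_j(A_j^\top u_j)_iV_{ij}\le\tau R(V)+\sum_{i\notin T}c_ir_i.$$
Let $T'$ index the $k$ largest $c_i$ outside $T$, or all of them if there are fewer. The last sum is at most
$$\frac Nk\sum_{i\in T'}c_i\le\frac N{\sqrt k}\Big(\sum_{i\in T'}c_i^2\Big)^{1/2}\le\frac{\rho N}{\sqrt s}.$$
Combining this with (8) and $\|\bar v_S\|_1\le\sqrt s\|\bar v_T\|_2$ gives
$$\|\bar v_T\|_2\le2\tau\eta+\frac{\rho N}{\sqrt s},\qquad\frac N{\sqrt s}\le\frac2{1-\rho}\Big(\frac{\|x^\star_{S^c}\|_1}{\sqrt s}+\tau\eta\Big).\tag{10}$$
By (9), $\|\bar v_{T^c}\|_2\le N/\sqrt k$. Adding the bounds on $T$ and $T^c$ proves (i).

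(ii) The quantity $\eta_z^2$ is the mean of $KL$ independent variables in $[0,b]$, where $b=\|z\|_\infty^2$. Each has expectation $a=\|z\|_2^2/m$ and second moment at most $ab$. Bernstein's inequality [12] gives
$$\eta_z^2\le a+\sqrt{2abu/(KL)}+bu/(3KL)$$
with probability at least $1-e^{-u}$. For $u=2KLt^2/b$, the right side is at most $(\sqrt a+t)^2$. ∎

### C. Proof of Theorem 7: error bound for small bootstrap samples

The idea is that, for each support, only a few samples have an unusually large certificate, and the factor $1/K$ absorbs them.

Put $\delta=\epsilon/200$. In this proof, constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\epsilon$. They do not depend on $C$, which is chosen last. Set
$$h=\ln|\mathcal F|,\quad\lambda=H/s,\quad b=h+s+\ln(K/\mu),\quad\kappa=\delta^2b/\lambda,\quad k=\lceil\kappa\rceil.$$
Since $b\le2H$, we have $\kappa\le2\delta^2s$. Thus $k\le s$, and admissible sets have at most $s+2\delta^2s$ elements.

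We show that the following hold with probability at least $1-\mu$.

**(A)** $\mathrm{ACP}(\mathcal F,k,\rho,\tau)$ holds with $\rho=(1+\epsilon/2)^{-1/2}$ and $\tau\lesssim1$.

**(B)** For every admissible $T$ and all $V$ and $N$ satisfying (9), $\|\bar v_{T^c}\|_2\lesssim R(V)+N/\sqrt s$.

Property (A) gives (10). Together with (B), this gives (6).

We may assume $L\le\delta m$. Otherwise keep only the first $L'=\lfloor\delta m\rfloor\ge\delta CH/2$ draws of each sample. For large $C$ we have $L'\ge4H$, so $|\mathcal F|^{(2+\epsilon)/(L'-s)}\le e$. Hence (4) and (5) hold for $L'$ with constant $\delta C/6$. Properties (A) and (B) pass to the full samples with the same $\rho$. The other constants grow by at most $\sqrt{L/L'}\le\sqrt{2/\delta}$.

**Step 1: counting.** For $\kappa\le t\le n$, the bound $\kappa\ge\delta^2s/\lambda$ gives
$$\ln(en/t)\le\lambda+\ln\lambda+2\ln(1/\delta)\le\lambda/\delta.$$
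So at most $(en/t)^t\le e^{t\lambda/\delta}$ subsets of $[n]$ have size at most $t$. Taking $t=\kappa$ shows that there are at most $e^{h+\delta b}$ admissible sets.

For each admissible $T$, fix a $\delta$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\delta)^{2s}$ points. Call $(T,w)$ a *test pair* if $w$ lies in this net. Define
$$\Lambda=h+\delta b+2s\ln(3/\delta)+\ln(6K/\mu).$$
There are at most $e^\Lambda\mu/(6K)$ test pairs. An event that fails with probability at most $Ke^{-\Lambda}$ for each pair therefore holds for all pairs with probability at least $1-\mu/6$. We also have
$$\Lambda\le(1+\delta)h+O(L),\qquad\Lambda\lesssim b\lesssim\min\{H,k\lambda\}.\tag{11}$$

**Step 2: overlaps between samples.** Let
$$q_0=\lfloor\delta m/L\rfloor\ge\frac{\delta m}{2L},\qquad q=\Big\lceil\frac{40\Lambda}{\delta^2L}\Big\rceil.$$
By (4) and (11), $q\le q_0$ for large $C$. Split $[K]$ into $D=\lceil K/q_0\rceil$ fixed groups of size at most $q_0$. Then
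$$\frac D{KL}\le\frac2{\delta m}+\frac1{KL}\lesssim\frac1{CH}.\tag{12}$$

Given $Q\subset[K]$ with $|Q|\le q_0$, list the draws of its samples in order. Call a draw a *$Q$-repeat* if its value occurs earlier in the list. Given the past, this has probability at most $q_0L/m\le\delta$. By the Azuma–Hoeffding inequality, any $t$ specified draws contain more than $2\delta t$ repeats with probability at most $e^{-2\delta^2t}$. By (4), $Ke^{-2\delta^2L}\le\mu/6$. So, with probability at least $1-2\mu/6$, both of the following hold:

- Each sample has at most $2\delta L$ repeats relative to its own group.
- Each $Q$ of size $q$ has at most $2\delta qL$ $Q$-repeats in total.

Fix such samples. From now on only $A$ is random.

By the first property, we can choose sets $J_j\subset\mathcal I_j$ of $\ell=\lceil(1-2\delta)L\rceil$ distinct rows that are pairwise disjoint within each group.

By the second, in each $Q$ of size $q$, at least $q/2$ samples have at most $4\delta L$ $Q$-repeats. The values of their non-repeat draws form disjoint sets. At most $2\delta L$ values of $\mathcal I_j$ lie outside $J_j$. Therefore:

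$(\ast)$ *For every $Q$ of size $q$, at least $q/2$ of the sets $J_j$, $j\in Q$, have pairwise disjoint subsets of size at least $(1-6\delta)L$.*

**Step 3: sizes of the certificates.** Fix a test pair. Let $u_j\in\mathbb R^m$ be the least-norm vector supported on $J_j$ with $A_T^\top u_j=w$. Choosing one draw for each element of $J_j$ identifies $u_j$ with a vector of the same norm in $\mathbb R^L$.

Put
$$\nu=L-s\ge L/2,\qquad d_0=(1-14\delta)\nu\ge0.4L,\qquad\alpha=\frac1{(1-15\delta)\nu},\qquad\beta=\frac{e^{1+2\Lambda/d_0}}{d_0}.$$
On any set of at least $(1-6\delta)L$ rows, the chi-square variable in (G3) has at least $\nu-7\delta L\ge d_0$ degrees of freedom. By (G2), the least-norm solution on those rows has squared norm above $\alpha$ with probability at most $e^{-\delta^2d_0/4}\le e^{-\delta^2L/10}$. It has squared norm above $\beta$ with probability at most $e^{-\Lambda}$. In particular,
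$$\mathbb P\{\max_j\|u_j\|_2^2>\beta\}\le Ke^{-\Lambda}.\tag{13}$$

Call $j$ *bad* if $\|u_j\|_2^2>\alpha$. Using fewer rows can only increase the least norm, and disjoint sets of rows are independent. Hence $(\ast)$ and (4) give
$$\mathbb P\{\text{at least }q\text{ indices are bad}\}\le K^qe^{-\delta^2Lq/20}\le e^{-\delta^2Lq/40}\le e^{-\Lambda}.\tag{14}$$

Suppose the events in (13) and (14) do not occur. Since $2(1+\delta)/(1-14\delta)\le2+\epsilon/2$, (11) yields
$$\beta\lesssim L^{-1}e^{(2+\epsilon/2)h/\nu},\qquad q-1\lesssim1+h/\nu\lesssim e^{\epsilon h/(2\nu)}.$$
Assumption (5) now gives
$$\frac1K\sum_{j\text{ bad}}\|u_j\|_2^2\le\frac{(q-1)\beta}K\lesssim\frac{|\mathcal F|^{(2+\epsilon)/\nu}}{KL}\le\frac1{CH}.\tag{15}$$

Let $M=K^{-1}\sum_ju_ju_j^\top$. Within a group the $u_j$ are orthogonal, so its good indices contribute at most $\alpha/K$ to the operator norm $\|M\|$. By (12) and (15),
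$$\operatorname{tr}M\le\alpha+O\Big(\frac1{CH}\Big),\qquad\|M\|\lesssim\frac1{CH}.\tag{16}$$
Moreover $L\operatorname{tr}M\lesssim1$. Indeed, if $q=1$ there are no bad indices, so $\operatorname{tr}M\le\alpha$. If $q\ge2$, then $L\lesssim\Lambda\lesssim H$ and (16) applies.

**Step 4: proof of (A).** The matrix $M$ depends only on $A_T$, so condition on $A_T$. For $T'\subset T^c$ with $|T'|\le k$,
$$\Big(\frac1K\sum_j\|A_{T'}^\top u_j\|_2^2\Big)^{1/2}=\|M^{1/2}A_{T'}\|_F .$$
This is a $\|M\|^{1/2}$-Lipschitz function of $A_{T'}$ with mean at most $\sqrt{k\operatorname{tr}M}$. There are at most $e^{k\lambda/\delta}$ choices of $T'$. By (G1), except with probability $e^{-\Lambda}$,
$$\max_{T'}\|M^{1/2}A_{T'}\|_F\le\sqrt{k\operatorname{tr}M}+\sqrt{2\|M\|(\Lambda+k\lambda/\delta)}.\tag{17}$$
By (11), (16) and $s\lambda=H$, the right side is at most $\sqrt{k/s}\,\big(\sqrt{s\alpha}+O(C^{-1/2})\big)$.

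Each $u_j$ is linear in $w$. The square roots of both quantities in Definition 4 are therefore seminorms of $w$, and passing from the net to the sphere costs a factor $(1-\delta)^{-1}$. Since $\nu\ge(1+\epsilon)s$,
$$\frac{s\alpha}{(1-\delta)^2}\le\frac1{(1-17\delta)(1+\epsilon)}\le\frac1{1+0.8\epsilon}.$$
For large $C$, this and $L\operatorname{tr}M\lesssim1$ prove (A).

**Step 5: proof of (B).** We use the following lemma, proved in Appendix B.

**Lemma 11.** *Let $B_1,\dots,B_{K'}$ be independent Gaussian $d\times n'$ matrices. Let $\lambda,\Lambda>0$ satisfy $n'e^{-\lambda}\le\Lambda$. With probability at least $1-e^{-\Lambda}$, every $W=(w_1,\dots,w_{K'})$ satisfies*
$$\sqrt d\sum_j\|w_j\|_2\le10\Big(\sum_j\|B_jw_j\|_2+\sqrt{K'+\lambda}\,\|W\|_{1,2}+\sqrt\Lambda\,\|W\|_F\Big).$$

Fix an admissible $T$ and condition on $A_T$. Let $A[J_j]$ be the submatrix with rows $J_j$. Choose a matrix $P_j$ with $d=\ell-|T|\ge0.4L$ orthonormal rows such that $P_jA[J_j]_T=0$. Put $B_j=P_jA[J_j]_{T^c}$. Within each group, these are independent Gaussian matrices. Since $ne^{-\lambda}\le s\le\Lambda$, Lemma 11 holds for all groups except with probability $Ke^{-\Lambda}$.

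Let $W$ consist of the rows of $V$ outside $T$. Then $\|B_jw_j\|_2=\|P_jA[J_j]v_j\|_2\le\|A_jv_j\|_2$. Summing over the groups and applying Cauchy–Schwarz gives
$$\sqrt L\sum_j\|w_j\|_2\lesssim\sum_j\|A_jv_j\|_2+\sqrt{K+D\lambda}\,\|W\|_{1,2}+\sqrt{D\Lambda}\,\|W\|_F.$$
By (9), $\|W\|_{1,2}\le\sqrt KN$ and $\|W\|_F\le\sqrt{K/k}\,N$. Divide by $K\sqrt L$ and use (11) and (12):
$$\|\bar v_{T^c}\|_2\lesssim R(V)+N\sqrt{\frac1L+\frac{D\lambda}{KL}}+N\sqrt{\frac{D\Lambda}{kKL}}\lesssim R(V)+\frac N{\sqrt s}.$$
This is (B).

Step 2 fails with probability at most $2\mu/6$. By Step 1, the four estimates (13), (14), (17) and Step 5 each cost at most $\mu/6$. The total is at most $\mu$. ∎

*Remark.* If $|\mathcal F|=1$, then $\beta\lesssim1/L$, so every certificate has norm $O(L^{-1/2})$. The proof then works with $(K\sqrt L)^{-1}\sum_j\|A_jv_j\|_2$ in place of $R(V)$. For a single support, Theorem 7 thus also covers the unsquared constraint displayed in [1], with $\eta$ and $\eta_z$ measured in that norm.

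### D. Proof of Theorem 8: lower bound for arbitrary matrices

By (3), $A_1$ has no nonzero $s$-sparse null vector, so $L\ge s$.

For the second bound we use the packing argument of [18], [19]. If $x$ is supported on $S$ with $|S|\le s$, and $v\in\ker A_1$, then (3) gives
$$\|x\|_1\le\|x-v_S\|_1+\sqrt K\|v_{S^c}\|_1\le\sqrt K\|x-v\|_1.$$
Let $s'=\lfloor s/2\rfloor$. There are at least $(n/(4s'))^{s'/2}$ sets of size $s'$ whose pairwise intersections have fewer than $s'/2$ elements [4, Lemma 10.12]. Their indicator vectors, divided by $s'$, have $\ell_1$ norm one. The differences are $s$-sparse and have norm above one.

These points are therefore $K^{-1/2}$-separated in the unit ball of the quotient space $\ell_1^n/\ker A_1$, whose dimension is at most $L$. Comparing volumes gives $(n/(4s'))^{s'/2}\le(1+2\sqrt K)^L$. ∎

### E. Proof of Theorem 9(i): the sharp lower bound

We construct a null vector that violates (3). Remove repeated rows of $A_1$ and append independent Gaussian rows, which can only shrink the kernel. It then suffices to treat a Gaussian $L\times n$ matrix $B$ with
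$$L=\lfloor s+(2-\epsilon)s\ln(n/s)/\ln K\rfloor .$$
Throughout, $C$ is large in terms of $\epsilon$. Since $K\le(n/s)^2$,
$$L-s\ge s/3,\qquad L\le4s\ln(n/s)/\ln K.\tag{18}$$

Put $\delta=\epsilon/200$, $p=\lfloor n/(2s)\rfloor$, $s_2=\lceil\delta s\rceil$ and $s_1=s-s_2$. Choose $s$ disjoint *sections* of $p$ columns each, as in sparse regression codes [20]. At least $n/2$ columns remain.

Define $\sigma$ by $\sigma^{L-s_1}=p^{-s_1}$. We have $s_2\le2\delta s$, $\ln p\ge(1-\delta)\ln(n/s)$ and $L-s_1\le(1+6\delta)(L-s)$. Hence
$$3\ln p\ \ge\ \ln\frac1\sigma\ \ge\ \frac{1-9\delta}{2-\epsilon}\ln K\ \ge\ \Big(\frac12+\frac\epsilon8\Big)\ln K.\tag{19}$$

A second-moment bound will show that the first $s_1$ sections approximate a set of not too small Gaussian measure. Theorem 2 will show that the other sections hit its negative. The remaining columns will cancel the residual. A pair estimate followed by a different amplification is used for row submatrices in [21].

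**Step 1: the first $s_1$ sections.** Define a random $\xi\in\mathbb R^n$, independent of $B$, with one nonzero entry in each of these sections. Each position is uniform, each value is uniform on $[1,2]/\sqrt{s_1}$, and all choices are independent. Then $\|\xi\|_2\le2$ and $\|\xi\|_1\ge\sqrt{s_1}$.

For an independent copy $\xi'$, we claim that
$$\mathbb P\{\|\xi-\xi'\|_2\le t\}\le(9t)^L\qquad(\sigma\le t\le1).\tag{20}$$
The event forces two independent events.

- The positions differ in at most $t^2s_1/2$ sections, because each such section contributes at least $2/s_1$ to the squared distance. This has probability at most $2^{s_1}p^{-s_1(1-t^2/2)}$.
- The two value vectors, rescaled to $[1,2]^{s_1}$, are within $t\sqrt{s_1}$ of each other. By the volume of a Euclidean ball, this has probability at most $(\sqrt{2\pi e}\,t)^{s_1}$.

Now $\sigma^{1-t^2/2}\le t^{1-t^2/2}\le2t$, so $p^{-s_1(1-t^2/2)}\le(2t)^{L-s_1}$. Since $2\sqrt{2\pi e}<9$, (20) follows.

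Let $g$ be an independent standard Gaussian vector in $\mathbb R^L$, and let $f$ be the density of $B\xi+\sigma g$ given $B$. The integral $\int f^2$ is the density at zero of the difference of two conditionally independent copies. Averaging over $B$ and using (19) and (20),
$$\begin{aligned}\mathbb E\int f^2&=\mathbb E\big(2\pi(2\sigma^2+\|\xi-\xi'\|_2^2)\big)^{-L/2}\le\mathbb E\max\{\sigma,\|\xi-\xi'\|_2\}^{-L}\\&=\int_\sigma^\infty Lt^{-L-1}\,\mathbb P\{\|\xi-\xi'\|_2\le t\}\,dt\le L9^L\ln(1/\sigma)+1\le e^{3L}p.\end{aligned}$$
By (G1), $\mathbb P\{\|B\xi\|_2>6\sqrt L\}\le e^{-2L}$. Markov's inequality shows that, except with probability $e^{-L}+4e^{-2L}$ over $B$,
$$\int f^2\le e^{4L}p,\qquad\mathbb P\{\|B\xi\|_2>6\sqrt L\mid B\}\le1/4.$$

Fix columns in the first $s_1$ sections with these properties. Let $\Xi$ be the set of possible values of $\xi$, and define the compact set
$$U=\{B\xi+\sigma g:\ \xi\in\Xi,\ \|B\xi\|_2\le6\sqrt L,\ \|g\|_2\le2\sqrt L\}.$$
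Then $\int_Uf\ge1/2$, so Cauchy–Schwarz gives $\operatorname{vol}(U)\ge1/(4e^{4L}p)$. As $U$ lies in the centered ball of radius $8\sqrt L$,
$$\gamma(U)\ge(2\pi)^{-L/2}e^{-32L}\operatorname{vol}(U)\ge e^{-38L}/p.\tag{21}$$

**Step 2: the other $s_2$ sections.** Let $\mathcal Z$ be the set of vectors with one entry $1/\sqrt{s_2}$ in each of these sections and zeros elsewhere. The vectors $B\zeta$, $\zeta\in\mathcal Z$, are jointly Gaussian, standard, and independent of $U$. Their cross-covariances are $\langle\zeta,\zeta'\rangle I_L$, with $\langle\zeta,\zeta'\rangle\ge0$.

Define $t_0$ by $\mathbb P\{\mathcal N(0,1)>t_0\}=\gamma(U)$. Theorem 2, applied to the complement of $-U$, gives
$$\mathbb P\{B\zeta\notin-U\text{ for all }\zeta\in\mathcal Z\}\le\mathbb P\big\{\max_{\zeta}(B\zeta)_1\le t_0\big\}.$$
The maximum equals $s_2^{-1/2}$ times a sum of $s_2$ independent maxima of $p$ standard normals. It is a $1$-Lipschitz function of the first row of $B$. For large $p$ its mean is at least $\sqrt{s_2\ln p}$. On the other hand, (21), (18) and $K,s\ge C$ give
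$$t_0\le\sqrt{76L+2\ln p}\le\tfrac12\sqrt{s_2\ln p}.$$
By (G1), except with probability $\exp(-s_2\ln p/8)$, some $B\zeta$ lies in $-U$. There are then $\xi\in\Xi$ and $\zeta\in\mathcal Z$ with
$$\|B(\xi+\zeta)\|_2\le2\sigma\sqrt L .$$

**Step 3: the remaining columns.** There are $n'\ge n/2$ of them. By (18), $L\le s\ln(n/s)$ and $n'/L\ge\sqrt{n/s}$. Except with probability $e^{-L/c_Q}$, Theorem 1 gives $w$ supported on these columns with $Bw=-B(\xi+\zeta)$ and
$$\|w\|_1\le\frac{2c_Q\sigma\sqrt L}{\sqrt{\frac12\ln(n/s)}}\le3c_Q\sigma\sqrt s .$$
Let $v=\xi+\zeta+w\in\ker B$, and let $S$ be the support of $\xi+\zeta$, so that $|S|=s$. By (19),
$$\sqrt K\|v_{S^c}\|_1\le3c_QK^{-\epsilon/8}\sqrt s<\sqrt s\le\sqrt{s_1}+\sqrt{s_2}\le\|v_S\|_1 .$$
This violates (3). The failure probabilities sum to at most $e^{-s/C}$. ∎

### F. Proof of Theorem 9(ii) and (iii)

Let $x^\star$ have support $S$ and sign vector $\omega$.

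(ii) If $X^\star$ is a solution, the subgradient optimality condition gives vectors $u_j$ with $A_{j,S}^\top u_j=\omega_S$ and $K^{-1}\sum_j(A_j^\top u_j)_i^2\le1$ for all $i\notin S$. Summing over $i$ shows that some $j$ has $\|A_{j,S^c}^\top u_j\|_2^2\le n-s$.

Fix $j$. The row space of $A_j$ lies in that of a Gaussian matrix $B$ with $L_0=\lfloor(2-\epsilon)s\rfloor$ rows. Note that $L_0-s+1\le(1-\epsilon)s+1$. Except with probability $e^{-s/C}$, both of the following hold:

- By (G3) and (G1), every $u$ with $B_S^\top u=\omega_S$ has $\|u\|_2^2\ge(1-\epsilon/2)^{-1}$.
- By (G4), every $u$ satisfies $\|B_{S^c}^\top u\|_2\ge(1-\epsilon/8)\sqrt{n-s}\,\|u\|_2$.

Since $(1-\epsilon/8)^2>1-\epsilon/2$, these rule out index $j$. A union bound over $j$ proves (ii).

(iii) Take $c=(4c_Q)^{-2}$ and $d=\lfloor cs\ln(n/s)\rfloor$. For large $C$, $d\ge s$ and $(n-s)/d\ge\sqrt{n/s}$. Complete the distinct rows used by all the samples to a Gaussian $d\times n$ matrix $B$.

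Except with probability $e^{-s/C}$, we have $\|B\omega\|_2\le2\sqrt{sd}$ and the conclusion of Theorem 1 holds for $B_{S^c}$. There is then $w$ supported on $S^c$ with $Bw=B\omega$ and $\|w\|_1\le3c_Q\sqrt c\,s<s$. If every column of $V$ is $w-\omega$, then (7) equals $-s+\|w\|_1<0$. ∎

### G. Proof of Theorem 10: sample complexity

(i) Apply Theorem 7 with $\epsilon=1/2$. For large $C'$, (4) holds. Also $H/L\le3\ln(2K)/C'$, so
$$|\mathcal F|^{(5/2)/(L-s)}\le e^{5H/L}\le\sqrt{2K}.$$
Since $\ln(2K)\le\sqrt{2K}$, the right side of (5) is at most $6CKL/C'\le KL$.

(ii) Suppose $L\ge(1+\epsilon)L^\star$, and take $\mu=1/K$. Then $H=(1+o(1))s\ln(n/s)$, and (4) holds eventually. Since $L-s\ge2(1+\epsilon)s\ln(n/s)/\ln K$, eventually
$$\frac HL\,|\mathcal F|^{(2+\epsilon)/(L-s)}\le(\ln K)\,K^{\frac{2+\epsilon}{2+2\epsilon}+o(1)}=o(K).$$
So (5) holds and Theorem 7 applies.

Now suppose $L\le(1-\epsilon)L^\star$, and condition on the samples. If $K\le(n/s)^2$, apply Theorem 9(i). Otherwise $L^\star=2s$, and Theorem 9(ii) applies, with $Ke^{-s/C}\to0$. ∎

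## VI. Conclusion and Future Work

JOBS does not need any single bootstrap sample to support $\ell_1$ recovery. For Gaussian measurements, in the regime of Theorem 10(ii), uniform stable recovery begins at $L^\star=s+\max\{s,2s\ln(n/s)/\ln K\}$. The two terms of the maximum correspond to failure of the whole ensemble and failure caused by one sample.

Our constants $C(\epsilon)$ are not optimized, and we report no simulations. We have not determined the exact threshold for a fixed finite $K$, or the best constant in the condition on $m$. The threshold for discrete sensing matrices, which must differ in some regimes, is also left open.

## VII. Appendix

### A. Proof of Proposition 5

With $k=\lceil s/2\rceil$ we have $|T\cup T'|\le s+2k-1\le2s$. RIP gives the operator norm bounds
$$\|(A_{j,T}^\top A_{j,T})^{-1}\|\le\frac1{L(1-\delta)},\qquad\|A_{j,T'}^\top A_{j,T}\|\le L\delta.$$
Take $u_j=A_{j,T}(A_{j,T}^\top A_{j,T})^{-1}w$. Then $L\|u_j\|_2^2\le1/(1-\delta)$ and $\|A_{j,T'}^\top u_j\|_2\le\delta/(1-\delta)$. The claim follows from $s/k\le2$. ∎

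### B. Proof of Lemma 11

We adapt the symmetrization argument of [22] to several matrices. Let
$$\mathcal K=\{W:\sqrt{K'+\lambda}\,\|W\|_{1,2}+\sqrt\Lambda\,\|W\|_F\le1\},$$
$$Z=\sup_{W\in\mathcal K}\sum_j\Big(\sqrt{2d/\pi}\,\|w_j\|_2-\frac{\|B_jw_j\|_1}{\sqrt d}\Big).$$
For each $W$, the expression is a sum of independent centered variables, one for each row of each $B_j$. Symmetrization and the contraction principle [12, Ch. 11] give
$$\mathbb EZ\le2\,\mathbb E\sup_{W\in\mathcal K}\langle G,W\rangle,$$
where $G$ is a Gaussian $n'\times K'$ matrix with rows $g_i$.

Put $\theta=\sqrt{K'}+\sqrt{2\lambda}\le\sqrt{3(K'+\lambda)}$. Then
$$\langle G,W\rangle\le\theta\|W\|_{1,2}+\Big(\sum_i(\|g_i\|_2-\theta)_+^2\Big)^{1/2}\|W\|_F .$$
By (G1), $\mathbb P\{\|g_i\|_2>\theta+t\}\le e^{-\lambda}e^{-t^2/2}$ for $t\ge0$. The sum therefore has expectation at most $2n'e^{-\lambda}\le2\Lambda$, and $\mathbb EZ\le2(\sqrt3+\sqrt2)$.

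For any matrices $E_j$ with $d$ rows,
$$\sum_j\frac{\|E_jw_j\|_1}{\sqrt d}\le\Big(\sum_j\|E_j\|_F^2\Big)^{1/2}\|W\|_F.$$
Hence $Z$ is $\Lambda^{-1/2}$-Lipschitz in $(B_1,\dots,B_{K'})$. By (G1), $Z\le2\sqrt3+3\sqrt2$ with probability at least $1-e^{-\Lambda}$. The lemma follows from homogeneity, $\|B_jw_j\|_1\le\sqrt d\,\|B_jw_j\|_2$, and $\sqrt{\pi/2}\,(2\sqrt3+3\sqrt2)<10$. ∎
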